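# How Fine Must the Training Grid Be for Zero-Shot Super-Resolution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subedi and Tewari (2026) ask when the error of a learned operator on a fine grid is at most a constant times its error on the training grid. Their bound carries an extra extrapolation term that does not shrink with more data. We study when this term can be removed for Fourier neural operators with $K$ modes and $W$ GELU channels, trained at resolution $N$. We first show that networks with $O(\log N)$ channels attain it. We then remove it, with constant $2$ and for every input distribution, when the ground truth lies in the model class and $N$ exceeds a threshold. The threshold is polynomial in $W$ without skip connections and lies between $2^{\Omega(W)}$ and $2^{O(W^2)}$ with them. Finally, for networks with constant biases evaluated entirely on the grid, we determine exactly when agreement at resolution $N$ forces agreement on every refinement. The condition is $N>2(K+W)$ for prime $N$, and $N>4KW$ when $N$ and $K$ are powers of two.

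## 1 Introduction

The weights of a neural operator make no reference to a grid, so a model fitted at one resolution can be run at another. Li et al. (2021) observed that Fourier neural operators (FNOs) can stay accurate when this is done, and called the effect zero-shot super-resolution. Subedi and Tewari (2026) turned the observation into a mathematical question. They ask for conditions, preferably distribution-free, under which
$$\mathcal E_{\rm test}\le \kappa\,\mathcal E_{\rm train}\tag{1}$$
with a universal constant $\kappa$. They show that (1) fails in general. If the true and predicted outputs have $\alpha$-Hölder seminorm at most $c$, they prove for uniform grids in dimension $d$ that
$$\mathcal E_{\rm test}\le 2\,\mathcal E_{\rm train}+8c^2d^\alpha N^{-2\alpha}.\tag{2}$$

The last term separates (2) from (1). A bump placed between grid points shows that it is needed for arbitrary Hölder outputs. However, an FNO of a given size is far more rigid than an arbitrary Hölder map. We therefore ask how far (2) can be improved for FNOs.

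Our first result is a lower bound: the extrapolation term is attained by networks of width six and logarithmic depth. Our second result proves (1) once the training grid is fine enough for the architecture. The resolution required depends on the activation and on skip connections, although all of these variants have Lipschitz outputs. The table suppresses the dependence on the dimension and on norm bounds.

| Architecture | No finite $\kappa$ | $\kappa=2$ |
|---|---|---|
| ReLU | every $N$ | never |
| GELU, no skip connections | $N<K\lfloor W/4\rfloor$ | $N\ge CK^2W^3$ |
| GELU, skip connections | $N<K2^{\lfloor W/6\rfloor}$ | $N\ge(2^WK)^{CW}$ |

These results assume continuum inputs, as the main results of Subedi and Tewari do. In practice every layer is computed on the grid, and a more basic question arises. Does the behavior of a network on the training grid determine its behavior on finer grids? Our third result gives a necessary and sufficient condition, which involves the divisors of $N$. With $K=16$, resolution $127$ determines all networks with up to $47$ channels, while resolution $128$ fails to determine networks with two.

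## 2 Related Works

Bartolucci et al. (2023) identified aliasing by the activation as a source of inconsistency across resolutions. Sakarvadia et al. (2025) documented failures of zero-shot super-resolution. Duruisseaux et al. (2025) attribute such failures partly to an insufficient margin between $K$ and $N$, and our thresholds quantify this margin in the worst case. Lanthaler et al. (2024) bound the discretization error of a fixed FNO. Like (2), their bounds are additive and do not vanish with the training error.

Levin and Díaz (2024) study the extension of equivariant networks from one dimension to others. Fefferman (1994) and Vlačić and Bölcskei (2021) prove identifiability for tanh networks. We use a GELU analogue as an auxiliary lemma and prove it by the method of Ax (1971). Identifiability alone does not settle our third question, because on a grid a sum of skip connections can imitate a convolution. The contrast between prime and composite $N$ parallels the discrete uncertainty principles of Donoho and Stark (1989) and Tao (2005).

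Our lower bound uses the doubling of oscillations with depth (Telgarsky, 2016). Our upper bound uses the classical principle that bounded valency limits growth (Hayman, 1994; Roytwarf and Yomdin, 1997). We count zeros with the methods of Voorhoeve (1976) and Khovanskii (1991). Karpinski and Macintyre (1997) applied the latter to neural networks.

## 3 Problem Formulation

Functions are periodic on $[0,1)^d$, and $\mathcal Y_N$ is the uniform grid with $N$ points per direction. Inputs are drawn from a distribution $\mu$ on a bounded set $\mathcal V\subset L^2$. Outputs are observed on $\mathcal Y_N$ and tested on $\mathcal Y_{mN}$, with errors
$$\mathcal E_\mu(F,G,\mathcal Y_M)=\mathbb E_{v\sim\mu}\Big[M^{-d}\sum_{y\in\mathcal Y_M}\big(F(v)(y)-G(v)(y)\big)^2\Big].$$
The letter $C$ denotes universal constants.

Let $\mathcal T_K$ be the real trigonometric polynomials with frequencies in $[-K,K]^d$, where $K\ge1$. The GELU activation is $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard Gaussian distribution function. We write $\gamma=\Phi'$.

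**Definition 1.** An FNO with $K$ modes and $W\ge1$ channels computes $g_0=v$ and
$$f_i=b_i+\sum_{0\le j<i}\big(A_{ij}g_j+k_{ij}*g_j\big),\qquad g_i=\sigma(f_i),\qquad F(v)=f_{W+1},\tag{3}$$
with $A_{ij}\in\mathbb R$ and $b_i,k_{ij}\in\mathcal T_K$. We call the $f_i$ preactivations.

For a layered network, $W$ is the width times the depth. Given $R\ge1$, let $\mathcal F(K,W,R)$ consist of the FNOs in which every $A_{i0}=0$ and
$$\textstyle\sum_j|A_{ij}|\le R,\qquad \|f_i\|_\infty\le R\qquad\text{for all } i\le W,\ v\in\mathcal V.$$
The readout $f_{W+1}$ has no norm constraint. The subclass $\mathcal F_0(K,W,R)$ has no skip connections, meaning that $A_{ij}=0$ for all $i\le W$.

The condition $A_{i0}=0$ says that the input enters through integrals. Without it, the identity map violates (1) on inputs that vanish on $\mathcal Y_N$. If $\mathcal V\subset\mathcal T_K$, it is no restriction.

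## 4 Small Networks Attain the Extrapolation Term: A Lower Bound

For ReLU, one channel already rules out (1). The output $\max\{0,\cos2\pi(y_1-\frac1{2N})-\cos\frac\pi N\}$ vanishes on $\mathcal Y_N$ and on no proper refinement. For GELU, the answer depends on the size of the network.

**Theorem 1 (Lower Bound).** *Suppose that either*

- *$\mathcal G=\mathcal F_0(K,W,1)$ and $N<K\lfloor W/4\rfloor$, or*
- *$\mathcal G=\mathcal F(K,W,1)$ and $N<K2^{\lfloor W/6\rfloor}$.*

*For all $c,\varepsilon>0$ and $\alpha\in(0,1]$, there are operators $\pm G\in\mathcal G$ whose outputs have $\alpha$-Hölder seminorm at most $c$, such that the following hold for every $\mu$ and every $m\ge2$.*

*(i) (No finite constant) $\mathcal E_\mu(0,G,\mathcal Y_N)\le\varepsilon$, while $\mathcal E_\mu(0,G,\mathcal Y_{mN})\ge c^2N^{-2\alpha}/49$.*

*(ii) (No estimator succeeds) Suppose the labels carry independent $\mathcal N(0,\varsigma^2)$ noise and the sample size is $n\le\varsigma^2/(4N^d\varepsilon)$. Then every estimator has expected test error at least $c^2N^{-2\alpha}/98$ for one of the ground truths $\pm G$.*

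Since $\varepsilon$ is arbitrary, part (ii) covers every sample size. Thus the dependence of (2) on $c$ and $N$ is optimal as soon as $W\ge6\log_2(2N)$. Bounding the readout weights does not restore (1), because rescaling $G$ preserves the ratio of the two errors.

The proof, in Appendix A, approximates $1-\cos2\pi Ny_1$. Without skip connections, every four channels add $K$ to the attainable frequency. With them, every six channels double it.

## 5 A Generalization Bound with No Extrapolation Term

We next show that a fixed architecture can hide its error only from grids of bounded resolution.

**Theorem 2 (Constant-Factor Super-Resolution).** *Suppose that either*

- *$F,G\in\mathcal F_0(K,W,R)$ and $N\ge CK^2W^2(W+R^2)\log(2d)$, or*
- *$F,G\in\mathcal F(K,W,R)$ and $N\ge(2^WKR)^{CW}\log(2d)$.*

*Then, for every $\mu$ and every $m$,*
$$\mathcal E_\mu(F,G,\mathcal Y_{mN})\le2\,\mathcal E_\mu(F,G,\mathcal Y_N).$$
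*For $\mathcal F_0$, the condition $N>CKW^2(W+R^2)$ suffices if $2$ is replaced by a finite constant depending only on $K,W,R,N,d$.*

The inequality holds for each input separately, so it applies to any training algorithm with values in the class. For fixed $K,R,d$, the extrapolation term can be deleted when $W$ is at most a small multiple of $\sqrt{\log N}$. By Theorem 1, it is sharp once $W$ is a large multiple of $\log N$. Without skip connections, the threshold for a finite constant is linear in $K$ and polynomial in $W$.

The proof is in Appendix B. The difficulty is cancellation: $F(v)-G(v)$ may be arbitrarily small compared with the individual channels, so derivative bounds on the channels do not control its relative oscillation. We instead bound how often the difference takes each value in a complex strip. This count is uniform in the weights and invariant under scaling, and it implies a sampling inequality.

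**Misspecification.** Let $G$ be arbitrary, and suppose some $G'$ in the class satisfies $\sup_y\mathbb E|G(v)(y)-G'(v)(y)|^2\le\eta^2$. Theorem 2 and the triangle inequality give $\mathcal E_{\rm test}\le4\mathcal E_{\rm train}+12\eta^2$.

## 6 When the Network Is Evaluated on the Grid: An Exact Threshold

Let $F_M:\mathbb R^{\mathcal Y_M}\to\mathbb R^{\mathcal Y_M}$ denote (3) computed with the discrete convolution
$$k*g(y)=M^{-d}\sum_{x\in\mathcal Y_M}k(x)g(y-x).$$
In this section the biases are constants. The other weights, including $A_{i0}$, are unrestricted.

Call a divisor $q$ of $N$ *admissible* if $q\le K$, or if $q$ is even and $q\le2K$. Define
$$s(N,K)=\min_{q\text{ admissible}}\Big(\frac Nq-2\Big\lfloor\frac Kq\Big\rfloor\Big).$$

**Theorem 3 (Exact Threshold).** *Let $N>2K$, and consider FNOs with $K$ modes, $W$ channels and constant biases.*

*(i) If $2W<s(N,K)$, then $F_N=G_N$ implies $F_{mN}=G_{mN}$ for every $m$.*

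*(ii) If $2W\ge s(N,K)$, there are $F,G$ with one hidden layer such that $F_N=G_N$ and $F_{mN}\ne G_{mN}$ for every $m\ge2$.*

For prime $N$, only $q=1$ is admissible. If $2K$ divides $N$, the minimum is attained at $q=2K$. The condition in (i) therefore reads
$$N>2(K+W)\quad\text{for prime }N,\qquad\qquad N>4KW\quad\text{if }2K\mid N.$$
On a prime grid, one channel costs exactly as much resolution as one Fourier mode. On a dyadic grid, the two costs multiply. Depth matters only through the total number of channels.

For an example, take $d=1$, $N=128$ and $K=16$. Let $\chi(t)=\sigma(t)-t/2$, which is even, and let $p=\cos(32\pi\,\cdot)*v$. Then $\chi(p)$ has period $4/128$. Hence
$$D(v)(y)=\frac14\sum_{a=0}^3\chi\big(p(y-\tfrac a{128})\big)-\operatorname{mean}\chi(p)$$
vanishes at resolution $128$ for every input, although it is nonzero at resolution $256$. Adding multiples of $D$ to a trained model preserves all of its coarse predictions and changes its fine predictions by arbitrarily large amounts.

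The proof is in Appendix C. It shows, channel by channel, that an identity peculiar to resolution $N$ must write a convolution as a sum of translated channels. It then counts the translates required.

**Stability.** In case (i), fix $m$ and a compact set of weights. Suppose the inputs are uniformly bounded and their restriction to $\mathcal Y_N$ has a density. The mean squared discrepancies $\Delta_N$ and $\Delta_{mN}$ between two networks are analytic in the weights, and $\Delta_N=0$ implies $\Delta_{mN}=0$. The Łojasiewicz inequality then gives $\Delta_{mN}\le\kappa\Delta_N^\theta$ for some $\kappa,\theta>0$.

**The activation matters.** If $\sigma$ is ReLU, the two-channel network $\sigma(\sigma(v)-N^d\operatorname{mean}\sigma(v))$ vanishes identically at resolution $N$ and on no proper refinement.

## 7 Discussion and Future Work

The criterion (1) is achievable for GELU neural operators, at a resolution governed by the number of channels as well as the number of modes. Theorem 3 is exact, but Theorems 1 and 2 leave gaps: $W$ against $W^3$ without skip connections, and $2^{\Omega(W)}$ against $2^{O(W^2)}$ with them. We also have no effective bound on the exponent $\theta$, and Theorem 3 does not cover positional biases. All of our thresholds are worst-case. Whether training actually produces components like $D$ remains open.

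## Appendix A: Proof of Theorem 1

Put $\theta=2\pi y_1$. We first approximate $\psi=1-\cos N\theta$ in $C^1$ by networks in $\mathcal G$. All kernels are zero, so the construction is the same for every $\mu$.

### A.1 Without skip connections

Write $N=aK+b$ with $0\le b<K$, so that $4(a+1)\le W$. If $a=0$, then $\psi\in\mathcal T_K$. Otherwise, with $T_a$ the Chebyshev polynomial,
$$\cos N\theta=\cos b\theta\;T_a(\cos K\theta)-\sin b\theta\;T_a\big(\cos(K\theta-\tfrac\pi{2a})\big).$$
Each term has the form $q\,T_a(p)$ with $p,q\in\mathcal T_K$.

Choose $t_0\in(0,\frac12)$ at which no derivative of $\sigma$ vanishes. For $l\le a$, the $l$-th difference of $j\mapsto\sigma'(t_0+j\delta p)$, divided by $\delta^l$, tends to $\sigma^{(l+1)}(t_0)p^l$ as $\delta\to0$. Hence $q\,T_a(p)$ is a $C^1$ limit of combinations of the $a+1$ functions $q\,\sigma'(t_0+j\delta p)$, $0\le j\le a$. Each of these is a limit of two-channel difference quotients, since
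$$q\,\sigma'(f)=\lim_{\eta\to0}\eta^{-1}\big(\sigma(f+\eta q)-\sigma(f)\big).$$
We have used $4(a+1)$ channels, with all preactivations close to $t_0$.

### A.2 With skip connections

Let $L=\lfloor W/6\rfloor$, $c_j=\cos j\theta$ and $j_\ell=\lfloor N/2^{L-\ell}\rfloor$. Then $c_{j_0},c_{j_0+1}\in\mathcal T_K$ and $j_{\ell+1}\in\{2j_\ell,2j_\ell+1\}$. The identities
$$c_{2j}=2c_j^2-1,\qquad c_{2j+1}=(c_j+c_{j+1})^2-c_j^2-c_{j+1}^2-c_1$$
compute each pair $(c_{j_\ell},c_{j_\ell+1})$ from the preceding pair with three squarings.

In layer $\ell$, replace $t^2$ by
$$\frac{\sigma(\delta_\ell t)+\sigma(-\delta_\ell t)}{2\gamma(0)\delta_\ell^2},\qquad\delta_\ell=\delta^{3^\ell}.$$
This tends to $t^2$ locally in $C^1$ as $\delta\to0$, so a network of width six and depth $L$ approximates $\psi$. Its hidden preactivations are $O(\delta_\ell)$, and its hidden skip weights are $O(\delta_{\ell+1}/\delta_\ell^2)=O(\delta_\ell)$. It therefore lies in $\mathcal G$ for small $\delta$.

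### A.3 Proof of parts (i) and (ii)

The function $\psi$ vanishes on $\mathcal Y_N$ and has mean square at least $3/2$ on $\mathcal Y_{mN}$ for $m\ge2$. A close enough approximant $u$ has mean square at least $1$ on all of these finer grids, oscillation at most $3$, and Lipschitz constant at most $7N$. Its Hölder seminorm is then at most $7N^\alpha$. Taking $G=cu/(7N^\alpha)$ proves (i).

The laws of the data under $G$ and $-G$ have Kullback–Leibler divergence at most $2nN^d\varepsilon/\varsigma^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. For any $F$, the test errors against $G$ and $-G$ sum to at least $2\mathcal E_\mu(0,G,\mathcal Y_{mN})$. Integrating this against the minimum of the two densities proves (ii). ∎

## Appendix B: Proof of Theorem 2

For a function of one variable, let $\|u\|_N^2=N^{-1}\sum_{j=0}^{N-1}u(j/N)^2$. Let $S_\rho=\{0\le\operatorname{Re}z<1,\ |\operatorname{Im}z|\le2\rho\}$.

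### B.1 From valency to sampling

**Lemma 1.** *Let $u$ be entire, $1$-periodic and real on $\mathbb R$. Let $\rho,\eta\in(0,1]$ and $P\ge1$, and suppose $u$ takes almost every complex value at most $P$ times in $S_\rho$. Then $M(t)=\max_x|u(x+\mathrm it)|$ satisfies $M(\rho)\le e^{6\pi P}M(0)$. Moreover,*
$$\big|\|u\|_N^2-\|u\|_{L^2}^2\big|\le\eta\|u\|_{L^2}^2\qquad\text{for }N\ge C\rho^{-1}\big(P+\log\tfrac1{\rho\eta}\big).$$

*Proof.* Assume $u$ is nonconstant and $M(0)=1$. The function $\log M$ is even and convex, hence nondecreasing for $t\ge0$. Set $\Delta=\log M(\rho)$ and $h=\min(\log^+|u|,\Delta)$. The area formula gives
$$\iint_{S_\rho}|\nabla h|^2\le P\iint_{1<|\xi|<e^\Delta}|\xi|^{-2}=2\pi P\Delta.$$
For $t\in[\rho,2\rho]$, the maximum of $h$ at height $t$ is $\Delta$. Averaging over an interval of length $\rho$ that contains a maximizer gives
$$\Delta^2\le\frac2\rho\int_0^1h^2\,dx+2\rho\int_0^1h_x^2\,dx.$$
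Since $h=0$ on $\mathbb R$, we also have $\int_0^1h^2\,dx\le t\iint h_t^2$. Integrating over $t\in[\rho,2\rho]$ yields $\Delta^2\le3\iint|\nabla h|^2$. Hence $\Delta\le6\pi P$.

By convexity, $M(t)\le e$ for $|t|\le\rho/(6\pi P)$. Cauchy's estimate gives $|u'|\le CP/\rho$ on $\mathbb R$, so $\|u\|_{L^2}^2\ge\rho/(CP)$. The $j$-th Fourier coefficient of $u^2$ has modulus at most $e^{12\pi P-2\pi\rho|j|}$. The difference $\|u\|_N^2-\|u\|_{L^2}^2$ is the sum of these coefficients over the nonzero multiples of $N$, and the claim follows. ∎

Now fix $v$ and restrict $F(v)-G(v)$ to an axis-parallel line. Listing the channels of both networks together, we obtain the entire function
$$u=p_0+\sum_{i=1}^{2W}a_i\sigma(f_i),\qquad f_i=p_i+\sum_{1\le j<i}A_{ij}\sigma(f_j).\tag{4}$$
Here the $p_i$ are trigonometric polynomials of degree at most $K$, and $|f_i|\le R$ on $\mathbb R$.

### B.2 Valency without skip connections

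**Lemma 2.** *If all $A_{ij}=0$ and $u\not\equiv\xi$, then $u-\xi$ has at most $CKW^2(W+R^2)$ zeros in $S_{1/K}$.*

*Proof.* From the list $1,p_0,\dots,p_{2W},\sigma(p_1),\dots,\sigma(p_{2W})$, delete each function that lies in the span of its predecessors. This leaves $J\le4W+2$ functions. Let $D_j\not\equiv0$ be the Wronskian of the first $j$ of them, with $D_0=1$. Let $U_j$ be the Wronskian of those $j$ functions followed by $u-\xi$. Jacobi's identity is
$$(U_{j-1}/D_j)'=D_{j-1}U_j/D_j^2.\tag{5}$$

By induction, $\sigma(p_i)^{(l)}=p_i^{(l)}\Phi(p_i)+Q_l\,\gamma(p_i)$, where $Q_l$ is a trigonometric polynomial of degree at most $2lK$. Column operations remove the terms containing $\Phi$, because $p_i$ is spanned by the trigonometric polynomials kept in the list. Thus $D_j$ is a trigonometric polynomial of degree at most $j^2K$ times at most $j$ factors $\gamma(p_i)$.

Take a horizontal line with $2/K<|\operatorname{Im}z|<3/K$ that avoids the zeros of every $D_j$ and every nonzero $U_j$. Let $2\pi V(f)$ be the total variation of $\arg f$ over one period of this line. We use three facts.

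First, $V(fg^{\pm1})\le V(f)+V(g)$.

Second, $V(f)\le V(f')$ if $f$ is periodic and $f,f'$ have no zeros or poles on the line (Voorhoeve, 1976). Indeed, if $\vartheta=\arg(f'/f)$, then $(\arg f)'$ has the sign of $\sin\vartheta$. Hence
$$|(\arg f')'|\ge|(\arg f)'|+\vartheta'\operatorname{sgn}\sin\vartheta.$$
The last term is the derivative of the periodic function $\operatorname{dist}(\vartheta,2\pi\mathbb Z)$, so it integrates to zero.

Third, $V(D_j)\le3j^2K+CjKR^2$. A trigonometric polynomial of degree $l$ is a multiple of $e^{-2\pi\mathrm ilz}$ times $2l$ factors that each trace a circle, so it has $V\le3l$. Bernstein's inequality gives $V(\gamma(p_i))\le\max|p_ip_i'|\le CKR^2$ on the line.

By (5), $V(U_{j-1})\le V(U_j)+V(D_{j-1})+3V(D_j)$ as long as $U_j\not\equiv0$. At the first $j$ with $U_j\equiv0$, which is at most $J$, the function $U_{j-1}$ is a constant multiple of $D_j$. Therefore
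$$V(u-\xi)\le4\sum_{j\le J}V(D_j)\le CKW^2(W+R^2).$$
Apply the argument principle between two such lines, one on each side of $\mathbb R$. ∎

### B.3 Valency with skip connections

A *Pfaffian chain* of degree $\delta$ on $\mathbb R^a$ is a list of analytic functions in which each partial derivative of each member is a polynomial of degree at most $\delta$ in the coordinates, that member and its predecessors.

We use Khovanskii's theorem (Gabrielov and Vorobjov, 2004, Theorem 3.1). Consider $a$ equations that are polynomial of degree at most $b$ in the coordinates and a chain of length $r$. They have at most $2^{r(r-1)/2}b^a(ab+a\delta+1)^r$ nondegenerate solutions in $\mathbb R^a$.

**Lemma 3.** *For $\rho=K^{-1}(CR)^{-2W-3}$, the function (4) takes almost every value at most $(2^WK)^{CW}$ times in $S_\rho$.*

*Proof.* For $i\ge1$ we have $|p_i|\le2R^2$ on $\mathbb R$. Also $|\sigma'|\le C$ on $|\operatorname{Im}z|\le1$. Induction on $i$ gives
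$$|f_i(x+\mathrm it)-f_i(x)|\le K|t|(CR)^{i+1}<\tfrac1{2R}\qquad\text{for }|t|\le2\rho.$$
So on $S_\rho$ each $f_i$ can be written as $X+\mathrm iY$, with $X=2R\tanh x_i$ and $Y=(2R)^{-1}\tanh y_i$. In particular $|XY|<1$.

Treat $(x_i,y_i)\in\mathbb R^2$ as free variables, and set $T=\tan XY$ and $H=\operatorname{Re}\gamma(X+\mathrm iY)$. Then
$$\mathrm dT=(1+T^2)\,\mathrm d(XY),\qquad \mathrm dH=H\big(Y\mathrm dY-X\mathrm dX-T\,\mathrm d(XY)\big),$$
$$\mathrm d\Phi(X+\mathrm iY)=H(1-\mathrm iT)(\mathrm dX+\mathrm i\,\mathrm dY).$$
Hence the functions $X,Y,T,H,\operatorname{Re}\Phi,\operatorname{Im}\Phi$ of all channels form a chain of length $12W$ and degree $5$.

Add the real and imaginary parts of $\zeta=e^{2\pi\mathrm iz}$ as variables. Multiply the equations for the $f_i$ in (4), and the equation $u=\xi$, by $\zeta^K$. This gives $4W+2$ real equations of degree at most $3K$ in $4W+2$ variables. The equations for the $f_i$ are triangular, so a solution of $u(z)=\xi$ with $u'(z)\ne0$ gives a nondegenerate solution of the system. Only countably many $\xi$ are critical values, and Khovanskii's theorem applies to the rest. ∎

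### B.4 Conclusion

Apply Lemma 1 with $\eta=1/(4d)$, using Lemma 2 or Lemma 3. On every axis-parallel line, $\|u\|_{mN}^2\le\frac{1+\eta}{1-\eta}\|u\|_N^2$. Replacing the fine grid by the coarse grid one coordinate at a time costs a factor $(\frac{1+\eta}{1-\eta})^d\le2$. Taking the expectation over $v$ proves the main inequality.

For the last assertion, let $N$ exceed the bound in Lemma 2. Suppose some sequence of functions as in that lemma has $\sup_{\mathbb R}|u|=1$ and $\|u\|_N\to0$. By Lemma 1 and Montel's theorem, a subsequence converges on a strip to a nonzero function with at least $N$ zeros per period. Hurwitz's theorem then contradicts Lemma 2. So $\sup_{\mathbb R}|u|^2\le\kappa\|u\|_N^2$ uniformly for some finite $\kappa$, and we again argue one coordinate at a time. ∎

## Appendix C: Proof of Theorem 3

Recall that $\chi(t)=t(\Phi(t)-\frac12)$. It is even, nonnegative and strictly increasing in $|t|$.

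### C.1 An auxiliary independence lemma

**Lemma 4.** *Let $\phi_1,\dots,\phi_r$ be nonconstant functions on a Euclidean space, pairwise distinct up to sign. Suppose each $\phi_i$ is an affine function plus a linear combination of the $\chi(\phi_j)$ with $j<i$. Then no nontrivial linear combination of the $\chi(\phi_i)$ is affine.*

We use two classical facts. The first is Liouville's theorem that $t,\gamma(t),\Phi(t)$ are algebraically independent. The second concerns Kähler differentials of a field extension of $\mathbb C$ (Rosenlicht, 1976, Proposition 4). If $\sum c_l\,\mathrm du_l/u_l+\mathrm dw=0$ and the $c_l\in\mathbb C$ are linearly independent over $\mathbb Q$, then $w$ and all $u_l$ lie in $\mathbb C$.

*Proof.* Restricting to a generic line, we may assume that the $\phi_i$ are entire functions of one variable $z$. Set $\gamma_i=\gamma(\phi_i)$ and $E_i=\Phi(\phi_i)-\frac12$. Then $\chi(\phi_i)=\phi_iE_i$ and $\phi_i\in\mathbb C[z,E_1,\dots,E_{i-1}]$. It therefore suffices to show that $z,E_1,\dots,E_r$ are algebraically independent. Suppose this holds for $r-1$ and fails for $r$.

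The field $\mathbb K=\mathbb C(z,\gamma_i,E_i:i\le r)$ is closed under differentiation. Its transcendence degree is at most $r+\ell$, where $\ell$ is the multiplicative rank of the $\gamma_i$ modulo constants. In $\Omega_{\mathbb K/\mathbb C}$, define
$$\omega_i=\mathrm d\gamma_i/\gamma_i+\phi_i\,\mathrm d\phi_i,\qquad\zeta_i=\mathrm dE_i-\gamma_i\,\mathrm d\phi_i-E_i\omega_i.$$
Direct computation gives $\mathrm d\omega_i=0$ and $\mathrm d\zeta_i=\omega_i\wedge\zeta_i$. Let $U$ be the $\mathbb C$-span of the $\omega_i$, and let $V$ be the $\mathbb C$-span of all these forms.

The forms are annihilated by contraction with $\partial_z$. By Cartan's formula, they are also annihilated by the Lie derivative along $\partial_z$. Applying that derivative to a shortest $\mathbb K$-linear relation, normalized to have one coefficient equal to $1$, shows that a $\mathbb C$-basis of $V$ is $\mathbb K$-independent. Since $V$ lies in the kernel of the contraction, $\dim V\le r+\ell-1$.

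Rosenlicht's result gives $\dim U\ge\ell$, by expanding the coefficients of a relation in a $\mathbb Q$-basis. So the $\zeta_i$ are dependent modulo $U$. Choose a relation $\sum_{i\in I}c_i\zeta_i\in U$ with $I$ minimal. Applying $\mathrm d$ gives
$$\sum_{i\in I}c_i\,\omega_i\wedge\zeta_i=0.$$

If $I=\{i\}$, wedging with $\mathrm d\phi_i$ gives $\mathrm d\phi_i\wedge\mathrm d\gamma_i\wedge\mathrm dE_i=0$. This contradicts Liouville's theorem.

Otherwise, contract with any linear functional $\lambda$ on $V$ to obtain $\sum_Ic_i\lambda(\omega_i)\zeta_i\in U$. By minimality, $\lambda(\omega_i)$ is the same for all $i\in I$. Hence $\omega_i=\omega_j$ for some $i\ne j$. By Rosenlicht's result, $(\phi_i-\phi_j)(\phi_i+\phi_j)$ is constant. Both factors are nonzero elements of the polynomial ring $\mathbb C[z,E_1,\dots,E_{r-1}]$, so both are constant. Then $\phi_i$ is constant, a contradiction. ∎

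### C.2 Proof of part (i)

A *feature* is a family of translation-equivariant maps $\mathbb R^{\mathcal Y_M}\to\mathbb R^{\mathcal Y_M}$, one for each multiple $M$ of $N$. Equality of features means equality at every such $M$, and $\sim$ means equality at $M=N$. The group $\Gamma=\mathcal Y_N$ acts on features by $\tau_ah(v)(y)=h(v)(y-a)$. A feature is *flat* if all of its outputs are constant in $y$.

Since $M>2K$, convolutions with kernels in $\mathcal T_K$ compose in the same way at every resolution. Substituting $g_j=\chi(f_j)+f_j/2$, we may rewrite each network with new weights as
$$f_i=b_i+\sum_{j<i}(A_{ij}h_j+k_{ij}*h_j),\qquad h_0=v,\quad h_j=\chi(f_j).$$
Define the *local part* $\operatorname{loc}f_i=\sum_jA_{ij}[h_j]$ in the free vector space on non-flat features, with $[h]=0$ for flat $h$. It is extended to translates by translation.

**Claim.** *Let $f,f'$ be preactivations of index at most $i$, each from either network. Let $t\in\Gamma$, $\epsilon\in\{0,\pm1\}$ and $c\in\mathbb R$. If $f\sim\epsilon\tau_tf'+c$, then $f=\epsilon\tau_tf'+c$ and $\operatorname{loc}f=\epsilon\tau_t\operatorname{loc}f'$.*

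The case $i=W+1$ proves part (i). We argue by induction on $i$, the case $i=0$ being vacuous.

Let $\mathcal S=\{h_j,\tau_th_j':0\le j<i\}$, where $h_j$ and $h'_j$ come from the networks of $f$ and $f'$. This set contains at most two translates of the input and at most $2W$ hidden features. Hidden features are nonnegative, so none is a translate of the input. Hence each $\Gamma$-orbit meets $\mathcal S$ in at most $2W$ elements.

*Step 1: $\mathcal S$ contains no complete orbit of a non-flat feature.* Suppose it does, and among such features choose $h\in\mathcal S$ of least index. The orbit of the input has $N^d\ge3$ elements, so $h$ is hidden. Write $h=\chi(\phi)$, where $\phi$ is a translated preactivation.

For each $a\in\Gamma$, the translate $\tau_ah$ is a hidden member $\chi(\phi')$ of $\mathcal S$. Then $(\tau_a\phi)^2=\phi'^2$, so $\tau_a\phi\sim\pm\phi'$ by analyticity and equivariance. The induction hypothesis gives $\tau_a\operatorname{loc}\phi=\pm\operatorname{loc}\phi'$, which is supported in $\mathcal S$. So every feature occurring in $\operatorname{loc}\phi$ has its whole orbit in $\mathcal S$. Such a feature has smaller index than $h$, and therefore $\operatorname{loc}\phi=0$.

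It follows that all outputs of $\phi$ lie in $\mathcal T_K$. Since $h$ is not flat, some output contains a frequency $\xi$ with $\xi_l\ne0$ for some $l$. Let $q$ be the order of the stabilizer of $h$ in the $l$-th axis of $\Gamma$. Translation by $1/q$ along this axis sends $\phi$ to $\pm\phi$, so $q$ divides $2\xi_l$. Thus $q$ is admissible, and the orbit of $h$ has at least $N/q\ge s(N,K)>2W$ elements. This is a contradiction.

*Step 2: comparing coefficients.* Consider the nonconstant features among the $h_j$ and $h'_j$ with $j<i$. From each orbit that they meet, choose one, $h$, of least index, and let $H\le\Gamma$ be its stabilizer. Collecting terms gives
$$f-\epsilon\tau_tf'-c=b+\sum_h\Big(\sum_{a\in\Gamma/H}w_h(a)\,\tau_ah+k_h*h\Big).\tag{6}$$
Here $w_h(a)\ne0$ only if $\tau_ah\in\mathcal S$. By averaging, we may take $k_h\in\mathcal T_K$ to be $H$-invariant.

Evaluating (6) at resolution $N$ and at $y=0$ gives
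$$0=b+\sum_h\sum_{a\in\Gamma/H}\big(w_h(a)+|H|N^{-d}k_h(a)\big)\,h(v)(-a).$$
For the input feature, the functions $v\mapsto h(v)(-a)$ are the coordinates. For hidden features they have the form $\chi(\phi)$ with $\phi$ scalar. By equivariance and the induction hypothesis, these $\phi$ are nonconstant and pairwise distinct up to sign. Ordered by the index of $h$, they satisfy the assumptions of Lemma 4. Therefore
$$b=0,\qquad w_h=-|H|N^{-d}k_h\ \text{ on }\Gamma.\tag{7}$$

*Step 3: each $k_h$ is constant.* Otherwise, since $N>2K$, it is nonconstant on some axis-parallel line of $\Gamma$. Let $q$ be the order of the intersection of $H$ with that axis. On the line, $k_h$ is a nonconstant trigonometric polynomial with period $1/q$. Hence $q\le K$, and it has at most $2\lfloor K/q\rfloor$ zeros per period. By (7), $w_h$ is nonzero on at least $N/q-2\lfloor K/q\rfloor>2W$ cosets, which is impossible.

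*Step 4: conclusion.* If $h$ is not flat, Step 1 shows that $w_h$ vanishes somewhere. By (7) and Step 3, both $w_h$ and $k_h$ are zero. If $h$ is flat, then $H=\Gamma$, $w_h=-k_h$ and $k_h*h=k_hh$, so its summand in (6) vanishes at every resolution. Thus (6) and its local part are both zero, which proves the claim. ∎

### C.3 Proof of part (ii)

Let $q$ attain $s=s(N,K)$, and set $r=N/q$ and $l=\lfloor K/q\rfloor$. Then $r>2l$. Define
$$p=\begin{cases}1+\cos(2\pi qy_1)*v,&q\le K,\\ \cos(\pi qy_1)*v,&q>K,\end{cases}\qquad k(y)=\prod_{a=1}^{2l}\sin\big(\pi q(y_1-a/N)\big).$$
Both $h=\chi(p)$ and $k\in\mathcal T_K$ depend only on $y_1$ and have period $1/q$. With translations taken along the first axis, put
$$D=\frac1r\sum_{a=0}^{r-1}k(a/N)\,\tau_{a/N}h-k*h.$$
By periodicity, $D_N=0$.

The sum has exactly $r-2l=s$ nonzero terms, including the term $a=0$. Each translate $\tau h=\sigma(\tau p)-\tau p/2$ needs one channel, because the readout can compute $\tau p$ directly from the input. Divide these channels between two networks, keeping $k*h$ with the term $a=0$. This writes $D=F-G$, where each network has one hidden layer and at most $\lceil s/2\rceil\le W$ channels.

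At resolution $mN$ with $m\ge2$, the value $D(v)(0)$ is a linear combination of the functions $\chi(p(-a/(mN)))$ for $0\le a<mr$. Their arguments are
$$1+\operatorname{Re}\big(e^{-2\pi\mathrm ia/(mr)}\hat v\big)\quad\text{if }q\le K,\qquad\quad\operatorname{Re}\big(e^{-\pi\mathrm ia/(mr)}\hat v\big)\quad\text{if }q>K,$$
where $\hat v$ is a discrete Fourier coefficient of $v$ that ranges over $\mathbb C$. These arguments are nonconstant and pairwise distinct up to sign. The coefficient of the term $a=1$ is $-k(1/(mN))/(mr)$, which is nonzero because $k$ vanishes only at multiples of $1/N$. Lemma 4 gives $D_{mN}\ne0$. ∎
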